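# ASYMPTOTIC NORMALITY OF SEQUENTIAL DENSITY ESTIMATORS AT MOST POINTS UNDER ARBITRARY DIVERGING STOPPING RULES

Claude

*Autonomous unpublished manuscript*

**Summary.** Isogai (1992) proved that a recursive kernel density estimator $f_{N(t)}(x)$ is asymptotically normal if the rescaled sample size $N(t)/\tau(t)$ converges in probability to a positive random variable. We keep his setting (a twice differentiable density, a second order kernel, undersmoothing bandwidths, and points with $f(x)>0$) and assume only that $N(t)\to\infty$ in probability. Asymptotic normality then still holds in measure with respect to $x$. More exactly, it holds in $\mu$-measure for all such rules if and only if $\mu(B(x,\delta))\log\log(1/\delta)\to0$ in $\mu$-measure as $\delta\to0$. Along subsequences, the exceptional points form a set of Hausdorff dimension zero, and a countable set if $\log(N(t)/\tau(t))$ is bounded in probability. At a prescribed point we prove normality under a condition strictly weaker than Isogai's.

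*2020 Mathematics Subject Classifications.* Primary 62G07; secondary 62L12, 60F05.

*Key words and phrases.* Recursive kernel estimator, optional stopping, random index central limit theorem, exceptional set.

## 1. Introduction

Suppose that independent observations $X_1,X_2,\dots$ are drawn from a density $f$ on $R^p$. By a *stopping rule* we mean any family $N(t)$, $t>0$, of positive integer-valued random variables on the same probability space. It may depend on the whole sample. We speak of *stopping times* when $\{N(t)\le n\}\in\sigma(X_1,\dots,X_n)$ for all $n$.

Central limit theorems for density estimators computed from $N(t)$ observations were given by Carroll [9], Stute [20] and Isogai [12], and rates were studied by Fotopoulos [11]. Isogai [13] obtained such a theorem under the following hypothesis.

**Condition A.** $N(t)/\tau(t)\to\theta$ in probability, for constants $\tau(t)\to\infty$ and a positive random variable $\theta$.

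This is the hypothesis under which Blum, Hanson and Rosenblatt [8] extended Anscombe's theorem [2]. The general theory of random indices was developed further in [1], [5], [10] and [16]. Recently, Tuong [21] has used a form of Condition A on the variance scale, and Blanchet, Glynn and Yang [7] have derived the limit law at fixed-width stopping times from a joint functional limit theorem. All these results need information about the rule. For a single statistic this is unavoidable, since even a choice between the sample sizes $n$ and $2n$ can destroy normality (compare [4]).

We study the estimators of [12] and [13]. Fix $a\in(0,1]$, a kernel $K$ and bandwidths $h_n$, and put $f_0=K$ and

$$
f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac anK_n(x,X_n),\qquad K_n(x,y)=h_n^{-p}K\Big(\frac{x-y}{h_n}\Big).\tag{1.1}
$$

Our purpose is to show that, under the assumptions of [13] on $f$, $K$ and $h_n$, a rule that tends to infinity can destroy normality only at very few points $x$ at a time. Theorem 2 determines exactly the measures for which these points are always negligible, and Theorem 3 bounds the exceptional sets. We know of no earlier central limit theorem for sequential density estimators that covers all diverging rules. Theorem 1 concerns a prescribed point and contains the theorem of [13].

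Several ideas come from elsewhere. The comparison of $N(t)$ with a second random index in Theorem 1 is in the tradition of [2] and [16]. Gaussian behaviour of spatial averages of local fluctuations was studied by Azaïs and Wschebor [3]. Russo and Zou [18] showed that a selection which uses little information causes little bias. For the iterated logarithm as the price of optional stopping, see Kirichenko and Grünwald [15].

Section 2 states the results and Section 3 proves them.

## 2. Main Results

The following three conditions are assumed throughout.

**Condition F.** The density $f$ has bounded continuous partial derivatives of second order.

**Condition K.** $K$ is a bounded integrable Borel function with
$$\int K(u)\,du=1,\qquad \int\|u\|^2|K(u)|\,du<\infty,\qquad \int uK(u)\,du=0 .$$

**Condition H.** The positive sequence $h_n$ is nonincreasing, tends to zero, and satisfies

- (H1) $nh_n^p\uparrow\infty$;
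- (H3) $n^{1-2a}h_n^p\sum_{i\le n}i^{2a-2}h_i^{-p}\to\beta\in(0,\infty)$;
- (H5) $(n^{1-2a}h_n^p)^{1/2}\sum_{i\le n}i^{a-1}h_i^2\to0$.

All of these are assumed in [13], whose numbering we retain. The conditions (H2), (H4) and (H6) of that paper will not be needed. Condition H holds, for instance, if $h_n^p=n^{-s}$ with $\max\{p/(p+4),1-2a\}<s<1$.

Let $O=\{x:f(x)>0\}$, and let $B(x,\delta)$ be the open ball with centre $x$ and radius $\delta$. For a random variable $Y$ write $d(Y)=\sup_y|P(Y\le y)-\Phi(y)|$, where $\Phi$ is the standard normal distribution function. For $x\in O$ set

$$
\sigma^2(x)=a^2\beta f(x)\int K^2,\qquad T_n(x)=\frac{(nh_n^p)^{1/2}(f_n(x)-f(x))}{\sigma(x)},\qquad \Delta_t(x)=d\big(T_{N(t)}(x)\big).
$$

The function $\Delta_t$ is Borel measurable. The theorem of [13] says that Condition A implies $\Delta_t(x)\to0$ for each $x\in O$.

**Definition 1.** The rule satisfies *Condition B at $x$* if there are integers $k=k(t)\to\infty$, radii $r=r(t)\in(0,\infty]$ and positive integer-valued random variables $M=M(t)$, possibly on an extension of the probability space, with the following properties.

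- (B1) $h_k/r\to0$, and $M/k\to\infty$ and $N(t)/M\to1$ in probability.
- (B2) $M$ is measurable with respect to $\mathcal G_t=\sigma(\zeta,X_1,\dots,X_k,X^*_{k+1},X^*_{k+2},\dots)$. Here $\zeta$ is independent of the sample, and $X_i^*=x$ if $X_i\in B(x,r)$, while $X_i^*=X_i$ otherwise.

Thus $M$ may use everything except the exact positions of the later observations inside a small ball.

**Definition 2.** The rule satisfies *Condition C* if $P(N(t)\ge t^\omega)\to1$ for some $\omega>0$, and $N(u)/N(t)\to1$ in probability whenever $t\to\infty$ and $u/t\to1$.

**Remark 1.** Condition A implies Condition B at every point. Indeed, on an extension of the space, $\theta$ is a function of the sample and of an independent uniform variable $\zeta$ [14, Proposition 6.13]. By martingale convergence,
$$\theta_k=\tan E[\arctan\theta\mid\zeta,X_1,\dots,X_k]\to\theta\quad\text{a.s.}$$
Take $k=\lceil\tau^{1/2}\rceil$, $r=\infty$ and $M=\lceil\theta_k\tau\rceil$.

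The converse is false. Let $E\psi(X_1)=0$ and $E\psi(X_1)^2=1$, and let $N(t)$ be the first $n$ with $|\sum_{i\le n}\psi(X_i)|\ge t$. By Donsker's theorem $N(2t)/N(t)$ has a nondegenerate limit law, so Condition A fails. Take $k=\lceil t\rceil$ and $r=h_k^{1/2}$. Define $M$ like $N(t)$, after replacing $\psi$ on $B(x,r)$ by its conditional mean there. This change is centred and tends to zero in $L^2$. Hence the two rescaled random walks converge jointly to the same Brownian motion, and $N(t)/t^2$ and $M/t^2$ converge jointly to the same exit time. So Condition B holds at every $x\in O$.

**Theorem 1.** *If $x\in O$ and Condition B holds at $x$, then $\Delta_t(x)\to0$.*

The next theorem is our main result. Write $L(\delta)=\log\log(1/\delta)$ for small $\delta>0$.

**Theorem 2.** *For a Borel probability measure $\mu$ on $O$ the following are equivalent.*

(a) *$\int\Delta_t\,d\mu\to0$ for every stopping rule with $N(t)\to\infty$ in probability.*

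(b) *$\int\Delta_t\,d\mu\to0$ for every family of stopping times with $N(t)\to\infty$ in probability.*

(c) *$\mu(B(x,\delta))L(\delta)\to0$ in $\mu$-measure as $\delta\to0$.*

*In particular, every stopping rule with $N(t)\to\infty$ in probability satisfies*
$$\int_O\sup_y\big|P(T_{N(t)}(x)\le y)-\Phi(y)\big|\,f(x)\,dx\to0 .$$

**Theorem 3.** *In* (i)–(iii), *let $N(t)\to\infty$ in probability.*

(i) *Every sequence $t_k\to\infty$ has a subsequence along which $\Delta_t(x)\to0$ for all $x\in O$ outside a set of Hausdorff dimension zero.*

(ii) *Under Condition C, $\Delta_t(x)\to0$ as $t\to\infty$ for all $x\in O$ outside a set of Hausdorff dimension zero.*

(iii) *If $\log(N(t)/\tau(t))$ is bounded in probability for some constants $\tau(t)\to\infty$, the subsequence in* (i) *can be chosen so that the exceptional set is countable.*

(iv) *For every countable $\Lambda\subset O$ there are stopping times $N(t)\in\{\lceil t\rceil,2\lceil t\rceil\}$ satisfying Condition C such that $\liminf\Delta_t(x)>0$ on $\Lambda$ and $\Delta_t(x)\to0$ on $O\setminus\Lambda$. There are also stopping times $N(t)\in\{\lceil t\rceil,2\lceil t\rceil\}$ with $\limsup\Delta_t(x)>0$ for every $x\in O$.*

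**Remark 2.** By (iv), "countable" is best possible in (iii), and subsequences cannot be dropped from (i) or (iii). For the same reason, convergence in measure cannot be replaced by convergence almost everywhere in Theorem 2.

Condition (c) holds whenever $\mu(B(x,\delta))\le C\delta^s$ for some $s>0$. It therefore covers averages along smooth curves and surfaces. It is stronger than the absence of atoms: it fails for a Cantor measure which, for each $m$, gives mass $2^{-m}$ to each of $2^m$ disjoint sets of diameter less than $\exp(-\exp 2^m)$.

## 3. Proofs of Theorems

Let $D$ be a nonempty compact subset of $O$. The positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $D$, $f$, $K$, $a$ and the bandwidths. Put

$$
\gamma_n=\prod_{i=2}^n\Big(1-\frac ai\Big),\qquad b_i=\frac a{i\gamma_i},\qquad w_n^2=\sum_{i\le n}b_i^2h_i^{-p},\qquad v^2(x)=f(x)\int K^2,
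$$
$$
Z_i(x)=K_i(x,X_i)-EK_i(x,X_i),\qquad S_n(x)=\sum_{i\le n}b_iZ_i(x),\qquad U_n(x)=\frac{S_n(x)}{v(x)w_n}.
$$

Note that $n^a\gamma_n$ has a positive finite limit.

The density is bounded, as one sees by integrating $f(x+u)+f(x-u)\ge2f(x)-C$ over $\|u\|\le1$. Taylor's formula and Condition K give, uniformly in $x\in D$,

$$
|EK_i(x,X_i)-f(x)|\le Ch_i^2,\qquad h_i^pEK_i(x,X_i)^2\to v^2(x),\tag{3.1}
$$
$$
\int_{\|y-x\|\ge\rho}K_i(x,y)^2f(y)\,dy\le Ch_i^{-p}(h_i/\rho)^2\qquad(\rho>0).\tag{3.2}
$$

**Lemma 1.** *Let $\kappa=1/\beta$.*

(a) *$b_n^2h_n^{-p}/w_n^2\sim\kappa/n$. The sequence $w_n^2$ is regularly varying with index $\kappa$, and $(n/m)^{\kappa/2}\le w_n^2/w_m^2\le(n/m)^{2\kappa}$ for $n\ge m$ and $m$ large.*

(b) *$cn^{-1/p}\le h_n\le Cn^{-1/(p+4)}$, and $\sum_{i>k}h_i/i\le Ch_k$.*

(c) *$\max_{i\le n}b_ih_i^{-p}=o(w_n)$, and $\sum_{i\le n}b_i^2h_i^{2-p}\le Cn^{-c}w_n^2$.*

*Proof.* Put $u_n=n^{2a-2}h_n^{-p}$ and $s_n=\sum_{i\le n}u_i$. Condition (H3) says that $u_n/s_n\sim\kappa/n$. Hence $\log(s_n/s_{n-1})\sim\kappa/n$, so $s_n$ is regularly varying with index $\kappa$ and tends to infinity. The ratio $b_n^2h_n^{-p}/u_n$ has a positive limit, and therefore $w_n^2/s_n$ has the same limit. This proves the first assertion of (a). The others follow by summing $\log(w_i^2/w_{i-1}^2)\sim\kappa\log(i/(i-1))$.

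The lower bound in (b) comes from (H1). The expression in (H5) is at least $(nh_n^{p+4})^{1/2}$, which gives the upper bound. Since $h_n^{-p}\sim\kappa n^{1-2a}s_n$, the sequence $h_n$ is regularly varying, and its index is negative by the upper bound. Karamata's theorem [6, Section 1.5] now bounds the series.

By (a) and (H1), $b_ih_i^{-p}/w_i\sim(\kappa/(ih_i^p))^{1/2}\to0$. As $w_n\uparrow\infty$, the first part of (c) follows. The sum in (c) is at most $h_1^2w_m^2+h_m^2w_n^2$ with $m=\lfloor\sqrt n\rfloor$, and (a) and (b) apply. ∎

**Lemma 2.** (a) *$\sup_{x\in D}d(U_n(x))\to0$.*

(b) *If $N(t)\to\infty$ in probability, then $\sup_{x\in D}|\Delta_t(x)-d(U_{N(t)}(x))|\to0$.*

(c) *For $x\in D$, large $m$ and $m\le m'\le e^4m$,*
$$E\max_{m\le n\le m'}|U_n(x)-U_m(x)|^2\le C\log(m'/m).$$

*Proof.* By (3.1), $\operatorname{Var}U_n(x)\to1$ uniformly on $D$. By Lemma 1(c), the summands of $U_n(x)$ are uniformly $o(1)$. The Berry–Esseen inequality gives (a).

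Solving (1.1), we find
$$f_n(x)-f(x)=\gamma_nS_n(x)+\gamma_n\sum_{i\le n}b_i\{EK_i(x,X_i)-f(x)\}+(1-a)\gamma_n\{K(x)-f(x)\}.$$
By (H3), $nh_n^p\gamma_n^2w_n^2\to a^2\beta$. Together with (3.1), (H5) and $w_n\to\infty$, this shows that $T_n(x)=\lambda_nU_n(x)+\epsilon_n(x)$, with nonrandom $\lambda_n\to1$ and $\sup_D|\epsilon_n|\to0$.

Write $N=N(t)$ and fix a small $\eta>0$. With probability tending to one, $|\lambda_N-1|\le\eta$ and $\sup_D|\epsilon_N|\le\eta$. On this event, $\{T_N(x)\le y\}$ lies between two events $\{U_N(x)\le y_\pm\}$, where $y_\pm$ are nonrandom and $|\Phi(y_\pm)-\Phi(y)|\le C\eta$. The same holds with $T$ and $U$ interchanged. This proves (b).

For (c), write $U_n-U_m=(S_n-S_m)/(vw_n)-(1-w_m/w_n)U_m$ and use Doob's inequality and Lemma 1(a). ∎

The next lemma replaces the estimators at separated points by exactly independent copies.

**Lemma 3.** *Let $x_1,\dots,x_k\in D$ have mutual distances at least $2\rho$. The sample can be constructed together with $k$ mutually independent samples from $f$ so that the following holds. If $U_n^l$ is computed from the $l$-th of these samples, then for $m\le m'\le e^4m$,*
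$$E\max_{m\le n\le m'}|U_n(x_l)-U_n^l(x_l)|^2\le C(k\rho^p+\rho^{-2}m^{-c}).$$

*Proof.* The balls $B_l=B(x_l,\rho)$ are disjoint. Let $Y^1,\dots,Y^k$ be independent with density $f$, and put
$$A_l=\{Y^l\in B_l,\ Y^{l'}\notin B_{l'}\text{ for all }l'\ne l\},\qquad q_l=\prod_{l'\ne l}P(Y^{l'}\notin B_{l'})\ge1-Ck\rho^p.$$
The events $A_l$ are disjoint. Set $X=Y^l$ on $A_l$. Off their union, draw $X$ from the density proportional to $f(1-\sum_lq_l1_{B_l})$. Then $X$ has density $f$.

For $\psi=K_i(x_l,\cdot)$, the difference $\psi(X)-\psi(Y^l)$ is centred and vanishes on $A_l$. By (3.1) and (3.2),
$$
\begin{aligned}
E(\psi(X)-\psi(Y^l))^2&\le2E[\psi(X)^2+\psi(Y^l)^2;A_l^c]\\
&=4\int\psi^2f\,(1-q_l1_{B_l})\le Ch_i^{-p}(k\rho^p+h_i^2\rho^{-2}).
\end{aligned}
$$
Carry out this construction independently for each $i$, and apply Doob's inequality and Lemma 1(a),(c). ∎

We now group the sample sizes into blocks. Fix $\varepsilon\in(0,1)$. There is a finite set $\Gamma$ of monotone Lipschitz functions $g:R\to[-1,1]$ with $\int g\,d\Phi=0$ such that, for every random variable $Y$,

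$$d(Y)\le\varepsilon+\max_{g\in\Gamma}Eg(Y).\tag{3.3}$$

To obtain it, divide the line into finitely many intervals of normal probability at most $\varepsilon/2$. For each bounded interval take the function which equals 1 to its left, equals 0 to its right and is linear on it. Centre these functions and include both signs.

For $\alpha\in(0,1)$ and large integers $j$ put
$$I_j=\{n:|\log n-j\alpha|\le2\alpha\},\qquad W_j^g(x)=\max_{n\in I_j}g(U_n(x)),\qquad\rho_j=e^{-\sqrt j}.$$
By Lemma 2(a),(c), we can fix $\alpha$ so small and $j_0$ so large that

$$EW_j^g(x)\le\varepsilon\qquad(x\in D,\ g\in\Gamma,\ j\ge j_0).\tag{3.4}$$

In the next two lemmas $j_0$ is increased when necessary, by an amount that depends on $D$ and $\varepsilon$ but not on any stopping rule or measure.

**Lemma 4.** *Let $g\in\Gamma$, $j\ge j_0$ and $1\le k\le j$. If $k'\le k$ and $x_1,\dots,x_{k'}\in D$ have mutual distances at least $2\rho_j$, then*
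$$E\Big(\frac1k\sum_{l\le k'}W_j^g(x_l)-2\varepsilon\Big)_+\le e^{-\varepsilon^2k/2}+j^{-2}.$$

*Proof.* Replace the variables $W_j^g(x_l)$ by the independent copies supplied by Lemma 3. The expectation changes by at most
$$C\operatorname{Lip}(g)\big(je^{-p\sqrt j}+e^{2\sqrt j-c\alpha(j-2)}\big)^{1/2}\le j^{-2}.$$
For the copies, the positive part is at most 1. By (3.4) and Hoeffding's inequality, it is nonzero with probability at most $e^{-\varepsilon^2k/2}$. ∎

For an integer-valued random variable $J$ and an integer $i\ge j_0$, define the Borel sets
$$\mathcal E_g(J,i)=\{x\in D:E[W_J^g(x);J\ge i]>5\varepsilon\},\qquad\mathcal E(J,i)=\bigcup_{g\in\Gamma}\mathcal E_g(J,i).$$
Since $g(U_N(x))\le W_J^g(x)$ when $N\in I_J$, (3.3) shows that every random index $N$ satisfies

$$d(U_N(x))\le6\varepsilon+2P(J<i\text{ or }N\notin I_J)\qquad(x\in D\setminus\mathcal E(J,i)).\tag{3.5}$$

For a probability measure $\nu$ put
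$$Q_\nu(\delta)=\int\min\{1,\nu(B(x,\delta))L(\delta)\}\,\nu(dx).$$
Condition (c) of Theorem 2 is equivalent to $Q_\mu(\delta)\to0$.

**Lemma 5.** *If a probability measure $\nu$ is carried by $\mathcal E_g(J,i)$, then $Q_\nu(2\rho_j)>\varepsilon^4/40$ for some $j\ge i$.*

*Proof.* Suppose not. Fix $j\ge i$, and put
$$k=\lceil4\varepsilon^{-2}\log j\rceil\le j,\qquad H=\{x:\nu(B(x,2\rho_j))\le\varepsilon/(2k)\}.$$
As $j\to\infty$, $\varepsilon L(2\rho_j)/(2k)\to\varepsilon^3/16$, so this quantity exceeds $\varepsilon^3/20$ for $j\ge j_0$. Markov's inequality gives $\nu(H^c)\le\varepsilon/2$.

Draw $\xi_1,\dots,\xi_k$ from $\nu$, independently of each other and of the sample. Call $l$ *bad* if $\xi_l\notin H$, or if $\xi_l\in B(\xi_m,2\rho_j)$ for some $m<l$ with $\xi_m\in H$. Given the earlier points, $l$ is bad with probability at most $\varepsilon/2+k\cdot\varepsilon/(2k)=\varepsilon$. The number of bad indices is thus stochastically dominated by a binomial variable with parameters $k$ and $\varepsilon$. It exceeds $2\varepsilon k$ with probability at most $e^{-2\varepsilon^2k}\le j^{-2}$.

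The remaining points have mutual distances at least $2\rho_j$, so Lemma 4 applies to them conditionally on $\xi_1,\dots,\xi_k$. Write $\overline W_j=\int W_j^g\,d\nu$. Jensen's inequality and $W_j^g\le1$ give
$$
\begin{aligned}
E(\overline W_j-4\varepsilon)_+&\le E\Big(\frac1k\sum_{l\le k}W_j^g(\xi_l)-4\varepsilon\Big)_+\\
&\le E\Big(\frac1k\sum_{l\text{ not bad}}W_j^g(\xi_l)-2\varepsilon\Big)_++j^{-2}\le3j^{-2}.
\end{aligned}
$$
Whatever the dependence between $J$ and the sample, it follows that
$$\int E[W_J^g(x);J\ge i]\,\nu(dx)=E[\overline W_J;J\ge i]\le4\varepsilon+\sum_{j\ge j_0}3j^{-2}\le5\varepsilon .$$
This contradicts the definition of $\mathcal E_g(J,i)$. ∎

**Proof of Theorem 1.** Take $D=\{x\}$ and suppress $x$ and $t$. We use the Hájek–Rényi inequality: for independent centred $Y_i$ and positive nondecreasing $c_i$,
$$P\Big(\sup_nc_n^{-1}\Big|\sum_{i\le n}Y_i\Big|>\varepsilon\Big)\le\varepsilon^{-2}\sum_ic_i^{-2}EY_i^2 .$$

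Replacing $r$ by $\min(r,h_k^{1/2})$ enlarges $\mathcal G=\mathcal G_t$ and preserves (B1). So we may assume $r\to0$. Let $B=B(x,r)$. For large $t$ we have $h_k\le r$ and $\pi=P(X_1\in B)\ge cr^p$. For $i>k$,
$$E[K_i(x,X_i)\mid\mathcal G]=K_i(x,X_i)1\{X_i\notin B\}+\frac{1\{X_i\in B\}}{\pi}\int_BK_i(x,y)f(y)\,dy .$$
These variables are independent. By (3.2), their second moments are at most

$$Ch_i^{-p}\{(h_i/r)^2+(h_i/r)^p\}\le Ch_i^{-p}h_i/r.\tag{3.6}$$

Put $S_n''=E[S_n\mid\mathcal G]$ and $S_n'=S_n-S_n''$. By (3.6) and Lemma 1(a),(b),
$$P\Big(\sup_{n>k}\frac{|S_n''-S_k|}{w_n}>\varepsilon\Big)\le\frac C{\varepsilon^2}\sum_{i>k}\frac{h_i}{ir}\le\frac{Ch_k}{\varepsilon^2r}\to0 .$$
Also $S_k/w_k$ is bounded in $L^2$, and $w_k/w_N\to0$ in probability. Hence $S_N''/w_N\to0$ in probability.

Given $\mathcal G$, the sequence $S_n'$ has independent centred increments bounded by $Cb_ih_i^{-p}$. Its conditional variance is
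$$s_n^2=\sum_{k<i\le n}b_i^2\sigma_i^21\{X_i\in B\},\qquad\sigma_i^2=\operatorname{Var}(K_i(x,X_i)\mid X_i\in B).$$
By (3.1) and (3.6), $\pi\sigma_i^2=h_i^{-p}(v^2+o(1))$ uniformly in $i>k$. Therefore
$$\sum_{i>k}\frac{b_i^4\sigma_i^4\pi}{w_i^4}\le\frac C{k\pi}\le\frac C{kh_k^p}\to0,$$
and the Hájek–Rényi inequality with $c_n=w_n^2$ yields

$$\sup_{n>k}w_n^{-2}\big|s_n^2-v^2(w_n^2-w_k^2)\big|\to0\quad\text{in probability}.\tag{3.7}$$

In particular $s_M/(vw_M)\to1$ in probability. Since $M$ is $\mathcal G$-measurable, the conditional Berry–Esseen inequality and Lemma 1(c) show that $S_M'/(vw_M)$ is asymptotically standard normal.

For $\eta\in(0,1/2)$ let $M_\pm=\lfloor(1\pm\eta)M\rfloor$. By (3.7) and Lemma 1(a), $s_{M_+}^2-s_{M_-}^2\le C\eta w_M^2$ with probability tending to one. Kolmogorov's inequality, applied conditionally on $\mathcal G$, gives
$$P\Big(\max_{M_-\le n\le M_+}|S_n'-S_M'|>\varepsilon w_M\Big)\le C\eta\varepsilon^{-2}+o(1).$$
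As $N/M\to1$ and $\eta$ is arbitrary, $(S_N'-S_M')/w_M\to0$ and $w_N/w_M\to1$ in probability. Thus $U_N$ is asymptotically standard normal, and Lemma 2(b) completes the proof. ∎

**Proof of Theorem 2.** Clearly (a) implies (b). The final assertion follows from the equivalence, because $f$ is bounded.

*(c) implies (a).* Given $\varepsilon$, choose $D$ with $\mu(D^c)\le\varepsilon$, and put $\eta=\varepsilon/|\Gamma|$. Choose $i\ge j_0$ such that $\eta^{-2}Q_\mu(2\rho_j)\le\varepsilon^4/40$ for all $j\ge i$.

If $\mu(\mathcal E_g(J,i))\ge\eta$, then the conditional measure $\nu=\mu(\,\cdot\mid\mathcal E_g(J,i))$ satisfies $Q_\nu\le\eta^{-2}Q_\mu$, contrary to Lemma 5. Hence $\mu(\mathcal E(J,i))\le\varepsilon$ for every $J$.

Take $J=\lfloor\alpha^{-1}\log N(t)\rfloor$. Then $N(t)\in I_J$ and $P(J<i)\to0$. By (3.5) and Lemma 2(b), $\limsup\int\Delta_t\,d\mu\le8\varepsilon$.

*(b) implies (c).* Suppose that (c) fails. Then there are $\eta>0$, a compact $D\subset O$ and a sequence $\delta\to0$ along which, with $L=L(\delta)$, the set
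$$\Lambda_\delta=\{x\in D:\mu(B(x,\delta))\ge\eta/L\}$$
has measure at least $\eta$. We construct a stopping time which biases the estimator on all of $\Lambda_\delta$. Limits are taken along this sequence. Constants may depend on $\eta$, and all estimates are uniform in $x\in\Lambda_\delta$ and in the block index $j$ below.

*Step 1: the stopping time.* A maximal $2\delta$-separated subset of $\Lambda_\delta$ has at most $L/\eta$ points, since the $\delta$-balls about them are disjoint. Call these points centres. Every point of $\Lambda_\delta$ lies within $2\delta$ of a centre.

Let $q=\lfloor\frac14\log_2(1/\delta)\rfloor$, so that $q\asymp e^L$. For $q<j\le2q$ write $n=2^j$ and $m=n/2$, and call $\{m+1,\dots,n\}$ the $j$-th block. By Lemma 1(b), $h_n\ge c\delta^{1/2}\ge2\delta$. By (H1), $h_i\le2h_n$ for $i$ in the block. Fix $R$ such that
$$\|f\|_\infty\int_{\|u\|\ge R}|K(u)|\,du\le\tfrac14\min_Df .$$

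The union of the balls of radius $(2R+1)h_n$ about the centres contains $B(x,Rh_i)$ for every $x\in\Lambda_\delta$ and every $i$ in the block. Its probability under $f$ is at most $\pi=C_1Lh_n^p$ for a fixed constant $C_1$, and $\pi\to0$ by Lemma 1(b). Enlarge the union to a Borel set $V_j$ of probability exactly $\pi$.

Let $\Theta_j$ be the number of observations of the block that fall in $V_j$, and set
$$\varphi=(C_1nh_n^p)^{-1/2}\to0,\qquad A_j=\{1+\varphi\le\Theta_j/(m\pi)\le1+2\varphi\}.$$
Kolmogorov's exponential bounds [19, Theorem 5.2.2] imply that a binomial variable $\Theta$ with variance $s^2$ satisfies
$$\log P(\Theta-E\Theta\ge zs)\sim-z^2/2\qquad\text{if }z\to\infty\text{ and }z/s\to0.$$
Apply this to $z=\varphi m\pi/s$ and to $2z$. Here $z^2\sim L/2$ and $z/s\sim\varphi$, so

$$P(A_j)=\exp\{-(\tfrac14+o(1))L\}.\tag{3.8}$$

The events $A_j$ are independent and there are $q\asymp e^L$ of them. Hence one of them occurs with probability tending to one. Let $F_j$ be the event that $A_j$ is the first to occur. Put $N=2^j$ on $F_j$, and $N=2^{2q}$ if none occurs. This is a stopping time, and $N\ge2^q\to\infty$.

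*Step 2: conditional moments.* We claim that, for small $\delta$,

$$E[U_n(x)\mid F_j]\ge c,\qquad E[U_n(x)^2\mid F_j]\le C\qquad(x\in\Lambda_\delta,\ n=2^j).\tag{3.9}$$

Write $U_n(x)=\sum_{i\le n}\psi_i$ with $\psi_i=b_iZ_i(x)/(v(x)w_n)$, so that $\sum E\psi_i^2\le C$. The terms with $i\le2^q$ are independent of $F_j$.

For $q<l<j$, let $Y_l$ be the sum of the $\psi_i$ over the $l$-th block. Its law given $F_j$ is its law given $A_l^c$, and
$$|E[Y_l\mid A_l^c]|\le2\|Y_l\|_2P(A_l)^{1/2},\qquad E[Y_l^2\mid A_l^c]\le2\|Y_l\|_2^2 .$$
By Lemma 1(a), $\sum_l\|Y_l\|_2\le C\sum_lw_{2^l}/w_n\le C$. In view of (3.8), the terms before the $j$-th block contribute $o(1)$ to the conditional mean and $O(1)$ to the conditional $L^2$ norm.

It remains to treat the $j$-th block given $A_j$. Sums now run over that block. Put $e_i=1\{X_i\in V_j\}$ and decompose
$$\psi_i=\chi_i(e_i-\pi)+\psi_i',\qquad E[\psi_i'\mid e_i]=0,$$
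with nonrandom $\chi_i$. Then $E\psi_i^2=\pi(1-\pi)\chi_i^2+E\psi_i'^2$, and
$$\pi(1-\pi)\chi_i=\frac{b_i}{v(x)w_n}\Big\{\int_{V_j}K_i(x,y)f(y)\,dy-\pi EK_i(x,X_i)\Big\}.$$
By (3.1) and the choice of $R$, the expression in braces lies between $\frac12\min_Df$ and $C$. By Lemma 1(a), $b_i/w_n\asymp(h_n^p/n)^{1/2}$. Hence $\chi_i>0$ and $c\le\varphi\pi\sum\chi_i\le C$.

Condition on a value $\Theta_j=m\pi'$ allowed by $A_j$, so that $\varphi\pi\le\pi'-\pi\le2\varphi\pi$. The set $\{i:e_i=1\}$ is then a uniformly chosen subset of the block of size $m\pi'$. The $e_i$ thus have mean $\pi'$ and nonpositive covariances. It follows that $\sum\chi_i(e_i-\pi)$ has mean between $c$ and $C$, and variance at most $\pi'\sum\chi_i^2\le C$.

Given all the $e_i$, the $\psi_i'$ are independent and centred. Since $\pi'\le2\pi$ and $1-\pi'\le1-\pi$, we get
$$E\Big[\Big(\sum\psi_i'\Big)^2\,\Big|\,\Theta_j=m\pi'\Big]\le2\sum E\psi_i'^2\le C.$$
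This proves (3.9).

*Step 3: conclusion.* For any square integrable $Y$ and any $y_0>0$, Chebyshev's inequality gives
$$|EY|\le\int|P(Y\le y)-\Phi(y)|\,dy\le2y_0\,d(Y)+(EY^2+1)/y_0 .$$
Apply this with a large fixed $y_0$ to the law of $U_N(x)$ given $\bigcup_jF_j$. By (3.9), this law is at distance at least $c$ from $\Phi$. Since $P(\bigcup_jF_j)\to1$, we obtain $d(U_N(x))\ge c-o(1)$ uniformly on $\Lambda_\delta$.

Discard finitely many terms of the sequence, and let $N(t)$ be the stopping time constructed for its $\lceil t\rceil$-th term. By Lemma 2(b), $\liminf\int\Delta_t\,d\mu\ge c\eta$. So (b) fails. ∎

**Proof of Theorem 3.** Let $\mathcal H^s_\infty$ denote $s$-dimensional Hausdorff content, $0<s<1$. By Frostman's lemma [17, Theorem 8.8], a Borel set of content $\eta>0$ carries a probability measure $\nu$ with $\nu(B(x,\delta))\le C\delta^s/\eta$ for all $x$ and $\delta$. Such a measure has $Q_\nu(2\rho_j)\le C_s\eta^{-1}e^{-s\sqrt j/2}$. Lemma 5 therefore gives, for every $J$ and every $i\ge j_0$,

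$$\mathcal H^s_\infty(\mathcal E(J,i))\le C_{s,\varepsilon}\,e^{-s\sqrt i/2}.\tag{3.10}$$

If $\liminf i_k/k>0$, these bounds are summable along $i_k$ for every $s$. Thus, for arbitrary $J_k$, the set $\limsup_k\mathcal E(J_k,i_k)$ has Hausdorff dimension zero.

Fix compact sets $D_m\uparrow O$ and numbers $\varepsilon_m\downarrow0$.

(i) Pass to a subsequence with $P(N(t_k)\ge e^k)\to1$. For given $D$ and $\varepsilon$, take $J_k=\lfloor\alpha^{-1}\log N(t_k)\rfloor$ and $i_k=\lfloor k/\alpha\rfloor$. By (3.5), (3.10) and Lemma 2(b), $\limsup_k\Delta_{t_k}(x)\le6\varepsilon$ for all $x\in D$ outside a set of dimension zero. The union of these sets over the pairs $(D_m,\varepsilon_m)$ still has dimension zero.

(ii) Given $D$ and $\varepsilon$, Condition C provides $\lambda>1$ such that
$$P\big(|\log(N(u)/N(t))|>\alpha\big)\le\varepsilon\qquad\text{for all large }t\text{ and }t\le u\le\lambda t.$$
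Take $t_k=\lambda^k$, $J_k=\lfloor\alpha^{-1}\log N(t_k)\rfloor$ and $i_k=\lfloor\alpha^{-1}\omega k\log\lambda\rfloor$. Then $P(J_k<i_k)\to0$. For large $k$ we also have $P(N(u)\notin I_{J_k})\le\varepsilon$ for every $u\in[t_k,t_{k+1}]$. By (3.5) and Lemma 2(b),
$$\limsup_{u\to\infty}\Delta_u(x)\le8\varepsilon\qquad\text{for }x\in D\setminus\limsup_k\mathcal E(J_k,i_k).$$
We conclude as in (i).

(iii) Fix $D$ and $\varepsilon$, and let $J=\lfloor\alpha^{-1}\log N(t)\rfloor$. For large $t$, $J$ lies with probability at least $1-\varepsilon$ in a nonrandom set $R_t$ of at most $q$ integers, where $q$ is fixed and $\min R_t\to\infty$. Choose $k$ with $qe^{-\varepsilon^2k/2}<\varepsilon/2$.

For fixed distinct $x_1,\dots,x_k\in D$, any $g\in\Gamma$ and all large $t$, Lemma 4 gives
$$\frac1k\sum_{l\le k}Eg(U_{N(t)}(x_l))\le\varepsilon+2\varepsilon+\sum_{j\in R_t}\big(e^{-\varepsilon^2k/2}+j^{-2}\big)\le4\varepsilon .$$
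Put $H_t=\{x\in D:\Delta_t(x)>6\varepsilon\}$. By (3.3) and Lemma 2(b), for large $t$ each $x\in H_t$ has $Eg(U_{N(t)}(x))>4\varepsilon$ for some $g\in\Gamma$. By the pigeonhole principle, any fixed set of $k|\Gamma|$ points fails to be contained in $H_t$ once $t$ is large.

Now start from the given sequence. If some point belongs to $H_t$ infinitely often, select it and pass to a subsequence along which it always does. Repeat with a new point as long as this is possible. The procedure stops after fewer than $k|\Gamma|$ selections. Along the resulting subsequence, $\limsup\Delta_t(x)\le6\varepsilon$ for all but finitely many $x\in D$. A diagonal argument over $(D_m,\varepsilon_m)$ proves (iii).

(iv) We may assume that $\Lambda=\{x_1,x_2,\dots\}$ is nonempty. Since the law of $X_1$ has no atoms, there is a function $\ell$ of $X_1$ which takes each index $l$ with positive probability. Let $n=\lceil t\rceil$. Put $N(t)=n$ if $U_n(x_\ell)>0$, and $N(t)=2n$ otherwise.

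If $n'/n\to1$, then by Lemma 2(a),(c) the signs of $U_n(x_l)$ and $U_{n'}(x_l)$ agree with probability tending to one, for each $l$. So Condition C holds.

The contribution of $X_1$ to $U_n(x)$ is $O(1/w_n)$. Conditioning on $\ell=l$ therefore does not affect the following limits. By Lemma 1 and Lindeberg's theorem, $(U_n(x),U_{2n}(x))$ converges in law to a Gaussian pair $(Z,Z')$ with standard marginals and correlation $2^{-\kappa/2}$.

If $x\ne x_l$, Lemma 3 with $k=2$ and $\rho=1/\log n$ shows that this pair is asymptotically independent of $U_n(x_l)$. The limit of $U_{N(t)}(x)$ given $\ell=l$ is then standard normal. If $x=x_l$, the limit is
$$Z1\{Z>0\}+Z'1\{Z\le0\},$$
whose mean is $(1-2^{-\kappa/2})E[Z;Z>0]>0$. Averaging over $l$ and using Lemma 2(b) proves the first assertion.

For the second, choose $t\mapsto x_t$ mapping each interval $(n-1,n]$ onto $O$, and use the same rule with $x_t$ in place of $x_\ell$. Every $x\in O$ equals $x_t$ along some sequence $t\to\infty$. Along that sequence the limit law is the non-normal one just found. ∎
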